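\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Recurrent Events Analysis Without Complete Covariate Records: Which Tests Must Be Ordered Together?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In electronic health records, a patient's condition governs which tests are ordered at a visit as well as when the visit occurs, and there may be no visit that records every covariate. We ask when the proportional rate model for recurrent events can still be fitted without a model for the covariates. Assuming that visits and test orders are at random given the observed history, we give a necessary and sufficient condition, in terms of the sets of tests ordered together, for the coefficients to be identified under every nondegenerate covariate distribution with enough exponential moments. Suppose that there are $m\ge4$ tests, of which any $a$ can be ordered at an event visit and any $b$ at a non-event visit, with $1\le a,b<m$. The condition is then $a+b\ge m+2$, so slightly more than half of the tests per visit suffice. The same characterization holds for logistic regression when the missingness pattern depends only on the outcome. In the main case of the condition, we construct an estimator that divides the rate ratio between the two kinds of visits. It is root-$n$ consistent and asymptotically normal under correct visit and ordering models and regularity conditions. When the condition fails, pooling $k$ nearby visits gives the rate $n^{-H/(2H+k-1)}$, where $k$ is determined by the design. This requires each test to occur at both kinds of visits, known visit and ordering mechanisms that do not affect the patient, and covariates that are $H$-H\"older in a weighted mean. The rate is minimax, apart from a logarithm at $H=1$ and an explicit family of exceptional designs.
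\end{abstract}

\section{Introduction}

An electronic health record (EHR) documents care as it was delivered. The state of the patient determines when a visit takes place, and it also determines which tests are ordered during that visit. Much has been learned about correcting for the timing of visits. The choice of tests raises a different difficulty. As more risk factors enter an analysis, visits that record all of them become rare, and eventually there are none.

This work starts from Sun et al.\ (2021), who analyzed recurrent infections after kidney transplantation with the proportional rate model of Lin et al.\ (2000). They distinguished \emph{event visits}, at which an infection is found, from \emph{non-event visits}. Their time-dependent covariate, serum creatinine, was recorded at both. An analysis that added drug concentrations, blood counts and viral loads would find different subsets of these at different visits. Sun et al.\ point out that the disease course affects the choice of tests, and that their method assumes every covariate to be measured at every visit.

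One response is to fill in the missing values. Carrying the last observation forward is generally biased. Likelihood methods and joint models (Chen and Little 1999; Tsiatis and Davidian 2004; Yang et al.\ 2026) require a distribution for the covariates, which is hard to specify when they are numerous and of mixed type. Kernel smoothing of the partial score (Cao et al.\ 2015; Li et al.\ 2016; Sun et al.\ 2021) avoids such a specification, but it uses visits at which the whole covariate vector is seen. This appears unavoidable, because the score contains an average of $\exp(\beta^\top Z)$, and that average depends on the entire joint distribution of $Z$. In the additive rate model (Lyu et al.\ 2021), by contrast, only first and second moments enter.

A similar requirement runs through the literature on missing covariates. Lin and Ying (1993) and Robins et al.\ (1994) leave the covariate distribution unspecified, and they need complete cases. Kundu et al.\ (2019) combine studies with different covariates by means of a reference sample that records them all. In the data fusion problem of Evans et al.\ (2021) there is no complete case, but one source still records all the covariates together. We know of no earlier characterization of the observation patterns that identify a proportional rate or logistic model when no record contains the whole covariate vector.

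In this article, we give such a characterization. The positive half rests on the fact that the rate ratio is a product. Some of its factors can be evaluated at non-event visits, while the reciprocals of the others are evaluated at event visits. A little more than half of the tests at each visit is then enough for root-$n$ estimation. The negative half, which takes most of the work, shows that this device and one exceptional variant of it exhaust the possibilities. For every other design we construct two covariate distributions, with different coefficients, that produce the same data. We also find the minimax rate when the missing combinations of tests are assembled from nearby visits.

The rest of the article is arranged as follows. Section 2 describes the models for events, visits and test orders. Section 3 gives the identification theorem. Section 4 presents the root-$n$ estimator and the minimax rate for pooled visits. Section 5 discusses limitations. Regularity conditions and proofs are in the Appendix.

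\section{Model Setup}

\subsection{The recurrent event model}

Let $N(t)$ count the observed events in $(0,t]$, $t\le\tau$. Let $C$ be the observed end of follow-up, and put $Y(t)=1\{C\ge t\}$. The covariate vector $Z(t)\in\R^p$ consists of blocks $Z_1(t),\dots,Z_m(t)$, where $Z_j(t)$ is the result that test $j$ would give at time $t$. A test is \emph{scalar} if its block has one coordinate. We assume
\begin{equation}\label{rate}
E\{dN(t)\mid Z(t),C\ge t\}=\mu_0(t)\exp\{\beta_0^\top Z(t)\}\,dt,
\end{equation}
with an unspecified baseline $\mu_0>0$. This means that, for all $g\ge0$,
\[
E\int g\{t,Z(t)\}\,dN(t)=\int\mu_0(t)\,E\big[Y(t)g\{t,Z(t)\}e^{\beta_0^\top Z(t)}\big]\,dt,
\]
and the rate models below are read in the same way. The dependence among a subject's events is unrestricted.

Write $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$ and $\theta\in\R^p$, let $\theta_S\in\R^p$ be $\theta$ with the blocks outside $S$ set to zero, and let $\R^S$ be the space of such vectors. The Euclidean norm is $|\cdot|$.

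\subsection{The visit and test-ordering models}

The set of tests performed at a visit is its \emph{panel}. We are given a nonempty list of event panels $A$ and a nonempty list of non-event panels $B$. Let $\cA$ and $\cB$ consist of all subsets of the event and non-event panels, respectively. We call $(\cA,\cB)$ the \emph{design}. In the \emph{$(a,b)$ design}, the event panels are all sets of $a$ tests and the non-event panels are all sets of $b$ tests.

Let $N_A$ count the events with panel $A$, and let $O_B$ count the non-event visits with panel $B$. Let $X(t)$ summarize the history observed before $t$. We apply the visiting at random (VAR) assumption of Sun et al.\ to each panel:
\begin{align}
E\{dO_B(t)\mid Z(t),X(t),C\ge t\}&=\lambda_B(t)\exp\{\alpha_B^\top X(t)\}\,dt,\label{var1}\\
E\{dN_A(t)\mid Z(t),X(t),C\ge t\}&=\pi_A\{X(t)\}\,E\{dN(t)\mid Z(t),X(t),C\ge t\}.\label{var2}
\end{align}
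The baselines $\lambda_B>0$ are unspecified, and $\pi_A>0$. Both mechanisms can be estimated from the observed data. Define the weights $w_B(t)=\exp\{-\alpha_B^\top X(t)\}$ and $w_A(t)=1/\pi_A\{X(t)\}$.

Let $P_t$ be the law of $Z(t)$ given $C\ge t$. Iterated expectations give
\begin{equation}\label{obs}
\begin{split}
E[g\{Z_B(t)\}w_B(t)\,dO_B(t)]&=\lambda_B(t)\,EY(t)\int g(z_B)\,P_t(dz)\,dt,\\
E[g\{Z_A(t)\}w_A(t)\,dN_A(t)]&=\mu_0(t)\,EY(t)\int g(z_A)e^{\beta_0^\top z}P_t(dz)\,dt.
\end{split}
\end{equation}
Call the probability law proportional to $e^{\beta^\top z}P(dz)$ the \emph{$\beta$-tilt} of $P$. By \eqref{obs}, the data determine, for almost every $t$ with $EY(t)>0$, the marginals of $P_t$ on the sets in $\cB$ and the marginals of its $\beta_0$-tilt on the sets in $\cA$.

\section{Model Identification}

Call two pairs $(P,\beta)$ and $(P^*,\beta^*)$ \emph{indistinguishable} if $P$ and $P^*$ have the same marginals on $\cB$, and their respective tilts have the same marginals on $\cA$. Let $\cP_\kappa$ be the set of laws on $\R^p$ with nonsingular covariance and $\int e^{\kappa|z|}dP<\infty$. We say that a design \emph{identifies the coefficients} if for each $r>0$ there is a $\kappa$ with the following property: indistinguishable pairs with $P,P^*\in\cP_\kappa$ and $|\beta|,|\beta^*|\le r$ have $\beta=\beta^*$. By \eqref{obs}, the observed data then determine $\beta_0$.

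\subsection{Splitting the rate ratio}

For any $S,I\subseteq[m]$, Model \eqref{rate} implies
\begin{equation}\label{split}
E\big[g\{Z_I(t)\}e^{-\beta_{0,S^c}^\top Z(t)}dN(t)\big]
=\mu_0(t)\,E\big[Y(t)g\{Z_I(t)\}e^{\beta_{0,S}^\top Z(t)}\big]\,dt.
\end{equation}
The left side involves only the tests in $S^c\cup I$, and the right side only those in $S\cup I$. Accordingly, we call $(S,I)$ \emph{admissible} if
\[
S^c\cup I\in\cA\qquad\text{and}\qquad S\cup I\in\cB.
\]
A \emph{split} is a set $S$ such that $(S,\{j\})$ is admissible for every test $j$.

The choice $S=[m]$ leads to the usual partial score. The choice $S=\emptyset$ is a split when some event visits are complete and every test is ordered at some non-event visits, possibly alone. Intermediate choices need no complete visit. With four tests, for instance, $S=\{1,2\}$ is a split for the non-event panels $\{1,2,3\},\{1,2,4\}$ and the event panels $\{1,3,4\},\{2,3,4\}$.

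The algebra in \eqref{split} is not new. It is a moment equation of the density ratio model (Qin 1998). Tan (2019) divides the odds in the same way to obtain double robustness, and $S=\emptyset$ corresponds to entropy balancing (Hainmueller 2012). Its use here was suggested by Section 3.2 of Sun et al., where event and non-event visits exchange roles.

\subsection{A necessary and sufficient condition}

A few designs without a split identify the coefficients by combining two admissible pairs. A \emph{bridge} $(I,j,I')$ is a partition $[m]=I\cup\{j\}\cup I'$, with $j$ a scalar test, for which there are admissible pairs $(S,I)$ and $(S',I')$ with $j$ in exactly one of $S$ and $S'$. The sets $I$ and $I'$ may be empty. A design is \emph{bridged} if, for every ordering of the tests, there is a bridge $(I,j,I')$ such that all tests preceding $j$ lie in $I$.

The $(2,2)$ design for three scalar tests is bridged and has no split. Bridges are exceptional. They cannot occur if every test has at least two coordinates. Since $|S\cup I|+|S^c\cup I|=m+|I|$, they also cannot occur if every panel has fewer than $(3m-1)/4$ tests.

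\begin{theorem}\label{th:id}
A design identifies the coefficients if and only if it has a split or is bridged.

If it has neither property, then for every $\kappa$ and every $\beta$ whose blocks are all nonzero, there are $\beta^*\ne\beta$ arbitrarily close to $\beta$ and $P,P^*\in\cP_\kappa$ such that $(P,\beta)$ and $(P^*,\beta^*)$ are indistinguishable. These pairs arise from two models satisfying \eqref{rate}--\eqref{var2} under which the entire observed data have the same distribution.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For $m\ge4$ and $1\le a,b<m$, the $(a,b)$ design identifies the coefficients if and only if $a+b\ge m+2$. In that case it has a split.
\item[(ii)] In any $(a,b)$ design with $a,b\ge1$, suppose that $\beta$ has at most $a+b-2$ nonzero blocks. If $(P,\beta)$ and $(P^*,\beta^*)$ are indistinguishable, $|\beta|,|\beta^*|\le r$, and $P,P^*\in\cP_\kappa$ with $\kappa>3r$, then $\beta^*=\beta$.
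\end{enumerate}
\end{corollary}

With ten tests, six per visit are therefore sufficient and five are not. By part (ii), smaller panels suffice when few tests affect the event rate, even if we do not know which ones do.

Theorem \ref{th:id} also applies to logistic regression. There the covariate law of the cases is the tilt of that of the controls. Suppose that the set of recorded covariates is independent of their values given the outcome, and let $\cA$ and $\cB$ be generated by the patterns among cases and controls. The data then determine the marginals in our definition and, under prospective sampling, the proportion of cases, which can be specified separately. Hence the theorem characterizes identification of the logistic slopes as well.

\section{Model Estimation}

\subsection{Estimation under a split}

Fix a split $S$. For each test $j$, choose an event panel $A_j\supseteq S^c\cup\{j\}$ and a non-event panel $B_j\supseteq S\cup\{j\}$. Define
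\[
s(t,\theta)=E\{Y(t)e^{\theta^\top Z(t)}\},\qquad \cE(t,\theta)=\nabla_\theta\log s(t,\theta).
\]

Estimation from $n$ subjects has two steps. First, fit \eqref{var1} by the partial score of Lin et al.\ (2000), and fit a parametric model such as multinomial logistic regression to \eqref{var2}. Collect the estimates in $\widehat\alpha$, and write $\widehat w$ for the fitted weights. Second, divide $(0,\tau]$ into bins of width $h$, let $\mathcal I(t)$ be the bin containing $t$, and put
\begin{align*}
\widehat\cE_j(t,\beta)&=\frac{\sum_i\int_{\mathcal I(t)}Z_{ij}(v)e^{\beta_S^\top Z_i(v)}\widehat w_{iB_j}(v)\,dO_{iB_j}(v)}
{\sum_i\int_{\mathcal I(t)}e^{\beta_S^\top Z_i(v)}\widehat w_{iB_j}(v)\,dO_{iB_j}(v)},\\
U_j(\beta)&=\frac1n\sum_{i=1}^n\int_0^\tau\{Z_{ij}(t)-\widehat\cE_j(t,\beta)\}\,e^{-\beta_{S^c}^\top Z_i(t)}\,\widehat w_{iA_j}(t)\,dN_{iA_j}(t),
\end{align*}
with $0/0=0$. Each term uses only tests performed at the visit in question, and none of the baselines has to be estimated. Let $\widehat\beta$ minimize $|U(\beta)|$ over $\Theta=\{|\beta|\le r\}$, where $U$ stacks the $U_j$.

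The limit of $U(\beta)$ is
\begin{equation}\label{limit}
u(\beta)=\int_0^\tau\mu_0(t)\,s(t,\beta_0-\beta_{S^c})\,\Delta(t,\beta)\,dt,\qquad
\Delta(t,\beta)=\cE(t,\beta_0-\beta_{S^c})-\cE(t,\beta_S).
\end{equation}
The two arguments of $\cE$ differ by $\beta_0-\beta$, and $\cE$ is the gradient of a strictly convex function. Hence $\beta_0$ is the only root of $u$. This is why the same $S$ is used for all tests.

\begin{theorem}\label{th:clt}
Suppose that the design has a split and that \eqref{rate}--\eqref{var2} hold. Under conditions (A1)--(A6) in the Appendix, $\sqrt n(\widehat\beta-\beta_0)$ converges in distribution to $N(0,\Sigma)$, with $\Sigma$ given in \eqref{sigma}.
\end{theorem}

The conditions ask for smoothness of population averages in time, and not of individual covariate paths. The covariates may be continuous, categorical or both.

\subsection{Estimation when there is no split}

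Assumptions \eqref{var1} and \eqref{var2} concern one visit at a time. Under stronger assumptions, several non-event visits close in time can be pooled into one larger panel. Let $\cB^k$ consist of the unions of $k$ members of $\cB$. Suppose that every test belongs to some event panel and to some non-event panel, and define
\[
k=\min\{k'\ge1:(\cA,\cB^{k'})\text{ has a split}\}.
\]
Then $k\le m$, because $[m]$ is a split for $(\cA,\cB^m)$.

For $0<H\le1$, let $\mathcal M_H$ be the class of models satisfying \eqref{rate}, \eqref{var2}, and conditions (A1), (A2) and (B1)--(B3) in the Appendix. In this class the visit intensities and ordering probabilities are known functions of the observed past. Visits do not alter the covariates, events or follow-up. The covariates are $H$-H\"older in an exponentially weighted mean. They may jump, several tests may change at once, and nothing further is assumed about their behavior just before an event.

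Fix a split $S$ of $(\cA,\cB^k)$. For each $j$, choose $A_j$ as before and non-event panels $B_{j1},\dots,B_{jk}$ covering $S\cup\{j\}$. Let $\Lambda_B$ be the intensity of $O_B$. For $q=0,1$, put
\[
\widehat s_{ij}^{(q)}(t,\beta)=\frac{Y_i(t)}{h^k}\sum_{v_1,\dots,v_k}
\frac{\widetilde Z_{ij}^{\,q}\exp(\beta_S^\top\widetilde Z_i)}{\prod_{l=1}^k\Lambda_{iB_{jl}}(v_l)}.
\]
The sum is over tuples of distinct visits of subject $i$ in $(t-h,t]$ such that $v_l$ has panel $B_{jl}$. The vector $\widetilde Z_i$ takes each test from the first member of the tuple that includes it. Let $\widetilde\beta$ minimize $|\widetilde U(\beta)|$ over $\Theta$, where
\[
\widetilde U_j(\beta)=\frac1{n(n-1)}\sum_{i\ne i'}\int_h^\tau
\{Z_{ij}(t)\widehat s_{i'j}^{(0)}(t,\beta)-\widehat s_{i'j}^{(1)}(t,\beta)\}
e^{-\beta_{S^c}^\top Z_i(t)}w_{iA_j}(t)\,dN_{iA_j}(t).
\]

\begin{theorem}\label{th:minimax}
Suppose that $k\ge2$, and put $r_n=n^{-H/(2H+k-1)}$.
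\begin{enumerate}
\item[(i)] With $h=n^{-1/(2H+k-1)}$, we have $\sup_{\mathcal M_H}E|\widetilde\beta-\beta_0|=O(r_n)$.
\item[(ii)] Suppose that $(\cA,\cB^{k-1})$ is not bridged and that the constant $L$ defining $\mathcal M_H$ is large enough. There is $c>0$ such that, for large $n$, every estimator has maximum expected error over $\mathcal M_H$ at least $c\,r_n$ if $H<1$, and at least $c\,r_n/\log n$ if $H=1$. This holds already when the non-event visits are independent Poisson processes.
\end{enumerate}
\end{theorem}

For the designs in Corollary \ref{cor}(i) with $a+b<m+2$, the restriction on bridges holds automatically, and
\[
k=\lceil\min(m,\,m+2-a)/b\rceil.
\]
For example, take ten tests, with eight at each event visit and one at each non-event visit, and let $H=1$. Pooling enough visits to form the ordinary partial score requires ten of them and gives the error bound $n^{-1/11}$. The split requires four and gives $n^{-1/5}$, which is the optimal exponent.

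\section{Discussion}

Complete covariate records are not needed to fit the proportional rate model without modeling the covariates. What matters is whether the panels at event and non-event visits complement each other. Theorem \ref{th:id} turns this into a condition that can be checked from a list of ordering patterns, and that can guide studies in which the investigator chooses the tests.

The negative results concern the worst case. A design that fails the condition may identify the coefficients for particular covariate distributions. Our counterexamples have unbounded support, and we do not claim necessity within the smaller classes of bounded or categorical covariates. For bridged designs without a split we prove identification but do not determine the optimal rate. The estimator in Section 4.1 uses one split and one pair of panels for each test, and we do not claim that it is efficient. Its finite-sample performance has not been studied here.

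Finally, the choice of tests is assumed to be at random given the observed history. If all non-event rates carry an additional factor $\exp\{\gamma^\top Z(t)\}$ and the weights are known, then $P_t$ in the first line of \eqref{obs} is replaced by its $\gamma$-tilt. The marginals then determine $\beta_0-\gamma$, as Sun et al.\ found for complete panels.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Theorem \ref{th:clt} uses the following conditions, in which $r,\kappa,L$ are constants and $t$ ranges over $[0,\tau]$.
\begin{itemize}
\item[(A1)] The subjects are independent and identically distributed, and $|\beta_0|<r$.
\item[(A2)] $E\{Y(t)e^{\kappa|Z(t)|}\}\le L$ with $\kappa>5r$, $EY(\tau)\ge1/L$, and $1/L\le\mu_0(t)\le L$. The covariance of $P_t$ has eigenvalues at least $1/L$.
\item[(A3)] The process $V=N+\sum_BO_B$ satisfies $E[V(\tau)^2\{V(t)-V(t')\}]\le L(t-t')$ for $t'\le t$.
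\item[(A4)] For $\alpha$ near the true value $\alpha_0$, the weights lie in $[1/L,L]$ and have bounded $\alpha$-derivatives of each order. Also $\sqrt n(\widehat\alpha-\alpha_0)=n^{-1/2}\sum_i\psi_i+o_p(1)$, where $\psi_i$ is a function of subject $i$'s data with mean zero and finite variance.
\item[(A5)] The functions $\mu_0(t)$, $\lambda_B(t)$, $s(t,\beta_{0,S})$ and $\cE(t,\beta_{0,S})$ are Lipschitz, and $\lambda_B\ge1/L$.
\item[(A6)] $\tau/h$ is an integer, $nh^2\to\infty$ and $nh^4\to0$.
\end{itemize}
Theorem \ref{th:minimax} uses (A1), (A2) and the following conditions.
\begin{itemize}
\item[(B1)] $N(\tau)\le L$, and the $\pi_A\ge1/L$ are known.
\item[(B2)] The $O_B$ have no common jumps. Given the observed past and the complete paths $(Z,N,C)$, the intensity of $O_B$ is $Y(t)\Lambda_B(t)$, where $\Lambda_B(t)\in[1/L,L]$ is a known function of the observed past.
\item[(B3)] The paths of $Z$ are left-continuous, $\kappa\ge3k(r+1)$, and for $t'\le t$,
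\[
E\big[Y(t)\,|Z(t)-Z(t')|\,e^{\kappa|Z(t)|+\kappa|Z(t')|}\big]\le L(t-t')^H.
\]
\end{itemize}
We write $\lesssim$ for an inequality up to a constant factor. Note that admissibility of $(S,I)$ is preserved when $I$ is made smaller, and when $S$ is changed inside $I$.

\section*{Proof of Theorem \ref{th:id}}

\subsection*{Sufficiency}

Take $\kappa=(3+\sqrt m)r$. Let $(P,\beta)$ and $(P^*,\beta^*)$ be indistinguishable, and suppose that $\delta=\beta^*-\beta\ne0$. Put $\ell(z)=c+\delta^\top z$, with $c$ chosen so that $e^{\beta^\top z}P$ and $e^{\beta^\top z+\ell}P^*$ have equal mass. These two measures then have equal marginals on $\cA$. Let $\nu=(e^\ell-1)P^*$.

Say that $F$ has \emph{type} $(S,I)$ if $F(z)=g(z_I)e^{\beta_S^\top z}$. If $(S,I)$ is admissible, then $F$ depends on a set of tests in $\cB$, and $Fe^{-\beta^\top z}$ on a set in $\cA$. For bounded $g$, therefore,
\[
\int F\,dP^*=\int F\,dP=\int(Fe^{-\beta^\top z})e^{\beta^\top z}dP=\int Fe^\ell\,dP^*.
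\]
In terms of the positive and negative parts of $\nu$,
\begin{equation}\label{ann}
\int F\,d\nu^+=\int F\,d\nu^-.
\end{equation}
By monotone convergence this holds for every nonnegative $F$ of admissible type, and hence for every $|\nu|$-integrable one.

If $S$ is a split, then $\ell e^{\beta_S^\top z}$ is a sum of integrable functions of the types $(S,\{j\})$. Thus
\begin{equation}\label{sign}
\int\ell(e^\ell-1)e^{\beta_S^\top z}\,dP^*=0.
\end{equation}
The integrand is positive off the hyperplane $\{\ell=0\}$. This contradicts the nonsingular covariance of $P^*$.

Now suppose that the design is bridged. Order the tests by decreasing $|\delta_j|$, and take a bridge $(I,j,I')$ for this ordering. Then $|\delta_i|\le|\delta_j|$ for $i\in I'$. By changing $S$ inside $I$ and $S'$ inside $I'$, we may assume that $S$ and $S'$ differ only at $j$. It follows that $(S,\{j\})$ is admissible.

If $\delta_j=0$, then $\ell$ depends only on $z_I$, and \eqref{sign} holds. If $\beta_j=0$, then $\beta_S=\beta_{S'}$. In that case $\ell e^{\beta_S^\top z}$ is a sum of functions of types $(S,I)$, $(S,\{j\})$ and $(S',I')$, and \eqref{sign} holds again.

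Otherwise, since $j$ is scalar, there is $\rho\ne0$ with $\rho\delta_{\{j\}}=\beta_S-\beta_{S'}$. The functions
\[
F_0=\exp\{(\beta_{S'}-\rho\delta_{I'})^\top z\},\qquad
F_1=F_0e^{\rho\ell}=e^{\rho c}\exp\{(\beta_S+\rho\delta_I)^\top z\}
\]
have types $(S',I')$ and $(S,I)$. Because $|\rho\delta_{I'}|\le\sqrt m\,r$, the function $F_0$ is $|\nu|$-integrable. On $\{\rho\ell<0\}$, which carries one of $\nu^+$ and $\nu^-$, we have $F_1\le F_0$. By \eqref{ann}, $F_1$ is then integrable for both, and
\[
\int F_0(e^{\rho\ell}-1)(e^\ell-1)\,dP^*=0.
\]
The integrand has the sign of $\rho$ off $\{\ell=0\}$, which gives the same contradiction.

\subsection*{Necessity}

Assume that the design has no split and is not bridged. Fix $\kappa$, and fix $\beta$ with nonzero blocks.

First suppose that some test $j$ occurs in no event panel or in no non-event panel. Let $P$ be standard normal, and let $\beta^*=\beta+\delta$ with $0\ne\delta\in\R^{\{j\}}$. In the first case take $P^*=P$. In the second, let $P^*$ be $P$ shifted by $-\delta$. The pairs are indistinguishable, and we may pass to Step 5.

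In all other cases $[m]\notin\cA\cup\cB$, since otherwise $\emptyset$ or $[m]$ would be a split. Fix any $K>\kappa+|\beta|+2$. The plan is to construct a signed density that has the sign of a linear function, and to write it as the sum of two parts, each invisible to one kind of visit.

\medskip\noindent\emph{Step 1: a direction.}
To each admissible pair attach the flat $\cF(S,I)=\beta_S+\R^I$. Say that a family of these flats \emph{spans} if the affine hull of its union is $\R^p$.

Flats $\cF(S_l,I_l)$ with a common point $\theta^0$ do not span. Indeed, $S=\{j:\theta_j^0=\beta_j\}$ agrees with $S_l$ outside $I_l$, because no $\beta_j$ is zero. So every $(S,I_l)$ is admissible. The hull is $\theta^0+\R^{\cup_lI_l}$, and $\cup_lI_l=[m]$ would make $S$ a split.

Fix an ordering of the tests which shows that the design is not bridged. For a large $M$, choose a unit vector $\delta$ with no zero coordinate such that $|\delta_i|>M|\delta_j|$ whenever $i$ precedes $j$. Choose it also so that it is not parallel to the hull of any non-spanning family. This is possible because only finitely many proper subspaces are excluded from a nonempty open cone.

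We claim that a line parallel to $\delta$, within distance $K$ of the origin, meets the union of the flats in at most one point. Suppose that it contains $\theta\in\cF(S,I)$ and $\theta'\in\cF(S',I')$ with $\theta-\theta'=\rho\delta\ne0$. These two flats must span. They are therefore disjoint, so $I\cup I'\ne[m]$. Their hull has direction space $\R^{I\cup I'}+\R(\beta_S-\beta_{S'})$. Hence $I\cup I'$ omits just one test $j$, which is scalar and lies in exactly one of $S,S'$. In particular, $|\rho\delta_j|=|\beta_j|$.

Both $(I,j,I'\setminus I)$ and $(I',j,I\setminus I')$ are bridges. By the choice of ordering, there are tests $i\notin I$ and $i'\notin I'$ that precede $j$. A point of the line has the form $\theta-y\rho\delta=\theta'+(1-y)\rho\delta$. Its block $i$ has norm at least $|y|M|\beta_j|-|\beta|$, and its block $i'$ has norm at least $|1-y|M|\beta_j|-|\beta|$. For $M>2(K+|\beta|)/\min_j|\beta_j|$, one of these exceeds $K$ for every $y$. This proves the claim.

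Consequently, the flats meeting such a line have a common point, and their hull is not parallel to $\delta$.

\medskip\noindent\emph{Step 2: a polynomial vanishing on the flats.}
Write $\theta=\sigma\delta+\omega$ with $\omega\perp\delta$. Fix $\omega_0\perp\delta$ with $|\omega_0|\le K$. By Step 1, there is an affine function $\rho_0$ such that $\sigma=\rho_0(\omega)$ on all flats meeting the line $\omega_0+\R\delta$. For each remaining flat, there is an affine function of $\omega$ that vanishes on the flat and not at $\omega_0$. Let $q_0$ be the square of the product of these functions. Then $q_0(\omega)\{\sigma-\rho_0(\omega)\}$ vanishes on all flats, $q_0\ge0$, and $q_0(\omega_0)>0$.

By compactness, a finite sum of such expressions gives a polynomial
\[
G(\theta)=Q(\omega)\sigma-R(\omega)
\]
that vanishes on all flats and has $Q>0$ on $\{|\omega|\le K\}$.

\medskip\noindent\emph{Step 3: dividing the polynomial between the two kinds of visits.}
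We show that $G=G_\cA+G_\cB$, where $G_\cB$ vanishes on $\R^B$ for all $B\in\cB$, and $G_\cA$ vanishes on $\beta+\R^A$ for all $A\in\cA$.

For each $j$, choose a basis of the polynomials in $\theta_j$ as follows. One element takes the values $(1,0)$ at $(0,\beta_j)$, a second takes the values $(0,1)$, and all others vanish at both points. Expand $G$ in the product basis. For a given product, let $S$ index its factors of the second kind and $I$ those of the third kind.

If $S\cup I\notin\cB$, the product vanishes on every $\R^B$, $B\in\cB$. If $S^c\cup I\notin\cA$, it vanishes on every $\beta+\R^A$, $A\in\cA$. Otherwise $(S,I)$ is admissible. Restriction to $\cF(S,I)$ then kills every product except those having the same factors outside $I$, and the survivors remain linearly independent. Since $G$ vanishes on this flat, the coefficient of the given product is zero. The decomposition follows.

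We also use the polynomial $\Pi(\theta)=\prod_j\theta_{j1}(\theta_{j1}-\beta_{j1})$, where $j1$ denotes the first coordinate of block $j$. It vanishes on all the sets $\R^B$ and $\beta+\R^A$, because no panel is complete. Its leading term in $\sigma$ is $c_\Pi\sigma^{2m}$, with $c_\Pi=\prod_j\delta_{j1}^2>0$.

\medskip\noindent\emph{Step 4: two densities.}
Write $z=u\delta+v$ with $v\perp\delta$. Let a polynomial $F(\theta)$ act on functions of $z$ as the differential operator $F(-\nabla)$, and denote the result by $F[\,\cdot\,]$. Put
\[
\varphi(v)=\exp\{-K(T^2+|v|^2)^{1/2}\},\qquad T\ge1.
\]
The gradient of $\log\varphi$ has norm at most $K$, and its higher derivatives are $O(1/T)$ uniformly. Hence, for each polynomial $F$ in $\omega$,
\[
F[\varphi]=\{F(-\nabla\log\varphi)+O(1/T)\}\varphi.
\]
Fix $T$ so large that $(Q^2)[\varphi]\gtrsim\varphi$. For $0<\epsilon\le1/K$ and $x=u/\epsilon$, define
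\[
\phi_0=\sech(x)\varphi,\qquad
\phi=\sech(x)\{Q[\varphi]-\epsilon\tanh(x)R[\varphi]\},\qquad \nu=G[\phi].
\]
Using $\sech'=-\sech\tanh$ and $(\sech\tanh)'=\sech(1-2\tanh^2)$, we obtain
\[
\nu=\sech(x)\tanh(x)\big\{\epsilon^{-1}(Q^2)[\varphi]-2\tanh(x)(QR)[\varphi]+\epsilon(R^2)[\varphi]\big\}.
\]
Moreover,
\[
\Pi[\phi_0]=\epsilon^{-2m}\{c_\Pi\sech^{(2m)}(x)/\sech(x)+O(\epsilon)\}\phi_0,
\]
and the ratio in braces tends to one as $|x|\to\infty$. We can therefore fix a small $\epsilon$ and an $x_0$ such that
\begin{equation}\label{nu}
\phi_0\le\nu/\tanh(x)\lesssim\phi_0,\qquad \Pi[\phi_0]\ge\phi_0\ \text{ for }|x|\ge x_0.
\end{equation}
Every derivative of $\phi$ or $\phi_0$ is $O(\phi_0)$, and $\phi_0\le2e^{-K|z|}$. For a large constant $c'$, the function $D=G_\cB[\phi]+c'\Pi[\phi_0]$ thus satisfies
\[
|D|\lesssim\phi_0,\qquad D\ge\phi_0\ \text{ for }|x|\ge x_0.
\]

For complex $\theta$ with $|\mathrm{Re}\,\theta|<K$, integration by parts gives $\int e^{\theta^\top z}F[\phi]\,dz=F(\theta)\int e^{\theta^\top z}\phi\,dz$, and likewise for $\phi_0$. A polynomial that vanishes on a real flat also vanishes on its complexification. By Step 3 and uniqueness of Fourier transforms, $D$ has zero marginals on $\cB$. Since $\nu-D=G_\cA[\phi]-c'\Pi[\phi_0]$, the function $e^{\beta^\top z}(\nu-D)$ has zero marginals on $\cA$.

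For $0<\eta\le1$, put
\[
f_\eta^*=\frac{\eta\nu}{e^{\eta u}-1},\qquad f_\eta=f_\eta^*+\eta D,\qquad\beta^*=\beta+\eta\delta.
\]
We have $e^{-|y|}\le y/(e^y-1)\le1+|y|$, and $\tanh(u/\epsilon)/u$ is comparable to $(1+|u|)^{-1}$. So \eqref{nu} gives $e^{-2|u|}\phi_0\lesssim f_\eta^*\lesssim\phi_0$, uniformly in $\eta$. Since $D$ can be negative only where $|x|<x_0$, for all small $\eta$,
\begin{equation}\label{dens}
e^{-2|u|}\phi_0\lesssim\min(f_\eta,f_\eta^*)\le\max(f_\eta,f_\eta^*)\lesssim\phi_0.
\end{equation}
The two functions have equal marginals on $\cB$, and in particular equal mass. Furthermore,
\[
e^{\beta^{*\top}z}f_\eta^*-e^{\beta^\top z}f_\eta=\eta\,e^{\beta^\top z}(\nu-D)
\]
has zero marginals on $\cA$. After normalization, $f_\eta$ and $f_\eta^*$ are the densities of the required laws $P,P^*\in\cP_\kappa$.

\medskip\noindent\emph{Step 5: the observed data.}
Rescale time so that $C=\tau=1$, and take $X\equiv0$. Given $(P,\beta)$, choose a measurable map $\Phi$ carrying the uniform law on $[0,1)$ to $P$. Put $Z(t)=\Phi(t+W\bmod1)$, with $W$ uniform. Give each subject one visit, with its kind and panel chosen uniformly and independently of $W$. A non-event visit occurs at an independent uniform time. An event occurs at a time with conditional density $e^{\beta^\top Z(t)}/\int e^{\beta^\top z}dP$.

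Then \eqref{rate}--\eqref{var2} hold with $P_t=P$. Given the kind of visit, its time is uniform and independent of the covariate value at that time. This value has law $P$ at a non-event visit and the $\beta$-tilt of $P$ at an event visit. Indistinguishable pairs therefore give the same law for the observed data. \qed

\section*{Proof of Corollary \ref{cor}}

(i) If $a+b\ge m+2$, any $S$ with $b-1$ elements is a split. Conversely, no panel is complete, so a split $S$ is neither $\emptyset$ nor $[m]$. Hence $|S|+1\le b$ and $m-|S|+1\le a$, which gives $a+b\ge m+2$. A bridge has $\max(|I|,|I'|)\ge2$ when $m\ge4$. Admissibility of $(S,I)$ implies $m+|I|\le a+b$, so a bridge also forces $a+b\ge m+2$.

(ii) Divide the nonzero blocks of $\beta$ into a set $S$ of at most $b-1$ tests and a remainder of at most $a-1$ tests. Then $g(z_j)e^{\beta_S^\top z}$ depends on at most $b$ tests, and its product with $e^{-\beta^\top z}$ on at most $a$ tests. The argument leading to \eqref{sign} applies. \qed

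\section*{Proof of Theorem \ref{th:clt}}

We first record a consequence of (A1) and (A2). For $|\theta|\le2r$, the function $s(t,\theta)$ is bounded, and it is bounded below because $s(t,\theta)s(t,-\theta)\ge\{EY(t)\}^2$. For a unit vector $e$, let $g(z)=e^\top\{z-\cE(t,\theta)\}$. The Cauchy--Schwarz inequality gives
\[
L^{-2}\le\Big(\int g^2dP_t\Big)^2\le\int g^2\exp(\theta^\top z)\,dP_t\int g^2\exp(-\theta^\top z)\,dP_t.
\]
The last factor is bounded, so the eigenvalues of $\nabla_\theta^2\log s(t,\theta)$ are bounded below. Hence
\begin{equation}\label{mono}
(\beta_0-\beta)^\top\Delta(t,\beta)\gtrsim|\beta_0-\beta|^2,\qquad\beta\in\Theta.
\end{equation}

Let $\vartheta=(\beta,\alpha)$ range over the product of $\Theta$ and a small ball around $\alpha_0$, and put $\vartheta_0=(\beta_0,\alpha_0)$. For subject $i$ and bin $\mathcal I_l$, let $W_{il}(\vartheta)$ collect, for all $j$ and $q=0,1$, the quantities
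\[
x_j^{(q)}=\frac1h\int_{\mathcal I_l}Z_{ij}^qe^{-\beta_{S^c}^\top Z_i}w_{iA_j}\,dN_{iA_j},\qquad
y_j^{(q)}=\frac1h\int_{\mathcal I_l}Z_{ij}^qe^{\beta_S^\top Z_i}w_{iB_j}\,dO_{iB_j},
\]
with weights evaluated at $\alpha$. Let $\bar W_l$ and $W_l^0$ be the sample mean and the expectation. With $\Psi_j=x_j^{(1)}-x_j^{(0)}y_j^{(1)}/y_j^{(0)}$, the estimating function is $U(\vartheta)=h\sum_l\Psi\{\bar W_l(\vartheta)\}$. Put $u_h(\vartheta)=h\sum_l\Psi\{W_l^0(\vartheta)\}$.

Let $g$ be any of the integrands above or one of its $\vartheta$-derivatives. By the Cauchy--Schwarz inequality, \eqref{obs} and (A2)--(A4),
\[
E\Big(\int_{\mathcal I_l}|g|\,dV\Big)^2\le
\Big\{E\int_{\mathcal I_l}V(\tau)^2dV\Big\}^{1/2}\Big\{E\int_{\mathcal I_l}|g|^4dV\Big\}^{1/2}\lesssim h.
\]
Thus each derivative of $\bar W_l$ has variance $O\{(nh)^{-1}\}$, uniformly in $l$ and $\vartheta$. Let $\varepsilon_l$ be the $C^2$ norm of $\bar W_l-W_l^0$. The Sobolev inequality gives $E\varepsilon_l^2\lesssim(nh)^{-1}$. By (A6),
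\begin{equation}\label{eps}
\max_l\varepsilon_l=o_p(1),\qquad h\sum_l\varepsilon_l^2=o_p(n^{-1/2}).
\end{equation}
The functions $W_l^0$ have bounded derivatives, and their components $y_j^{(0)}$ are bounded below. Therefore $\|u_h\|_{C^2}=O(1)$ and $\|U-u_h\|_{C^2}=o_p(1)$.

Each $W_l^0$, and each of its derivatives, is the bin average of a bounded function of time. Bin averages converge in $L^1$. It follows from \eqref{obs} and equicontinuity that $u_h(\beta,\alpha_0)\to u(\beta)$ uniformly on $\Theta$. It also follows that $\partial_\alpha u_h(\vartheta_0)$ has a limit $\Gamma_\alpha$, and that $\partial_\beta u_h(\vartheta_0)\to-\Gamma$, where
\[
\Gamma=\int_0^\tau\mu_0(t)\,s(t,\beta_{0,S})\,\nabla_\theta^2\log s(t,\beta_{0,S})\,dt
\]
is positive definite.

By \eqref{limit} and \eqref{mono}, $\widehat\beta$ is consistent. With probability tending to one, $(\beta_0-\beta)^\top U(\beta,\widehat\alpha)>0$ on a fixed small sphere around $\beta_0$. Brouwer's theorem then supplies a root, so $U(\widehat\beta,\widehat\alpha)=0$. A Taylor expansion yields
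\[
\{\Gamma+o_p(1)\}(\widehat\beta-\beta_0)=U(\vartheta_0)+\Gamma_\alpha(\widehat\alpha-\alpha_0)+o_p(n^{-1/2}).
\]

It remains to expand $U(\vartheta_0)$. At $W_l^0(\vartheta_0)$, the ratios $x_j^{(1)}/x_j^{(0)}$ and $y_j^{(1)}/y_j^{(0)}$ are weighted bin averages of $\cE_j(t,\beta_{0,S})$. The weights are $\mu_0(t)s(t,\beta_{0,S})$ and $\lambda_{B_j}(t)s(t,\beta_{0,S})$. By (A5), both ratios are within $O(h^2)$ of the unweighted average. Hence $u_h(\vartheta_0)=O(h^2)=o(n^{-1/2})$.

By \eqref{eps}, $U(\vartheta_0)-u_h(\vartheta_0)$ equals the centered sample mean of $h\sum_l\nabla\Psi(W_l^0)W_{il}$, up to $o_p(n^{-1/2})$. The coefficients $\nabla\Psi(W_l^0)$ converge uniformly by (A5). These summands therefore converge in $L^2$ to the mean-zero vector $\xi$ with blocks
\[
\xi_j=\int_0^\tau\{Z_j-\cE_j(t,\beta_{0,S})\}
\Big\{e^{-\beta_{0,S^c}^\top Z}w_{A_j}\,dN_{A_j}-\frac{\mu_0}{\lambda_{B_j}}e^{\beta_{0,S}^\top Z}w_{B_j}\,dO_{B_j}\Big\}.
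\]
The central limit theorem and (A4) give the result, with
\begin{equation}\label{sigma}
\Sigma=\Gamma^{-1}\,\mathrm{var}(\xi+\Gamma_\alpha\psi)\,\Gamma^{-1}.
\end{equation}
\qed

\section*{Proof of Theorem \ref{th:minimax}}

\subsection*{Upper bound}

Condition on $(Z,N,C)$. For a function $g$ determined by these paths, and for tuples of distinct visits with prescribed panels $B_1,\dots,B_d$, condition (B2) gives
\begin{equation}\label{tuple}
E\Big\{\sum_{v_1,\dots,v_d}\frac{g(v_1,\dots,v_d)}{\prod_l\Lambda_{B_l}(v_l)}\,\Big|\,Z,N,C\Big\}
=\int_{(0,C\wedge\tau]^d}g(v)\,dv.
\end{equation}
To see this, separate the possible orderings of the visits, and replace each counting process by its compensator, starting with the latest visit.

For the bias, let $g(z)=z_j^qe^{\beta_S^\top z}$, so that $|\nabla g(z)|\lesssim e^{(r+1)|z|}$. On the blocks that are used, $|\widetilde Z-Z(t)|\le k\max_l|Z(v_l)-Z(t)|$. Since $\kappa\ge(k+1)(r+1)$, the mean value theorem gives
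\[
|g(\widetilde Z)-g\{Z(t)\}|\lesssim\sum_l|Z(v_l)-Z(t)|\,e^{\kappa|Z(t)|+\kappa|Z(v_l)|}.
\]
By \eqref{tuple}, (B3) and \eqref{obs}, $E\widetilde U(\beta)=\widetilde u(\beta)+O(h^H)$ uniformly, where
\[
\widetilde u(\beta)=\int_0^\tau\mu_0(t)\,s(t,\beta_S)\,s(t,\beta_0-\beta_{S^c})\,\Delta(t,\beta)\,dt.
\]

For the variance, let $\widehat s(t)$ be any $\widehat s_{ij}^{(q)}(t,\beta)$ or one of its $\beta$-derivatives. Expand $|\widehat s(t)||\widehat s(t')|$ according to the number $d$ of visits shared by the two tuples. By \eqref{tuple}, H\"older's inequality and (A2), the terms with a given $d$ contribute $O(h^{-d})$ to the expectation. For $d\ge1$ they occur only if $|t-t'|\le h$. Thus
\[
E|\widehat s(t)||\widehat s(t')|\lesssim1+h^{-k}1\{|t-t'|\le h\}.
\]
Together with (B1), this shows that the kernel of the U-statistic $\widetilde U$ has second moment $O(h^{-k})$. Its conditional expectations given subject $i$ and given subject $i'$ have second moments $O(1)$ and $O(h^{1-k})$, respectively. The Hoeffding decomposition bounds the variance of $\widetilde U$, and of each of its derivatives, by a constant times
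\[
n^{-1}h^{1-k}+n^{-2}h^{-k}\lesssim r_n^2,
\]
where we used $nh\ge1$. The Sobolev inequality and the bias bound now give $E\sup_\Theta|\widetilde U-\widetilde u|\lesssim r_n$. Finally, by \eqref{mono} and $\widetilde u(\beta_0)=0$,
\[
|\widetilde\beta-\beta_0|\lesssim|\widetilde u(\widetilde\beta)|\le2\sup_\Theta|\widetilde U-\widetilde u|.
\]
All constants are uniform over $\mathcal M_H$.

\subsection*{Lower bound}

We use Le Cam's two-point method (Tsybakov 2009, Chapter 2), and first take $H<1$. Apply Steps 1--4 of the necessity proof to $(\cA,\cB^{k-1})$, with $|\beta|<r$ and $K>\kappa+r+2$. Let $f,f^*$ be the normalized densities. They can be written as
\[
f=\min(f,f^*)+\eta_1g^+,\qquad f^*=\min(f,f^*)+\eta_1g^-.
\]
Here $\eta_1$ is comparable to $\eta$, and $g^\pm$ are the normalized positive and negative parts of $D$. The densities $g^\pm$ have equal marginals on $\cB^{k-1}$. Let $g^0$ be the probability density proportional to $e^{-2|u|}\phi_0$. Then $\int(g^\pm)^2/g^0<\infty$, and by \eqref{dens}, $\min(f,f^*)\ge2c_0g^0$ for some $c_0>0$.

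Choose $J$ with $h=2^{-J}$ comparable to $n^{-1/(2H+k-1)}$, and set $\eta=ch^H$ for a small constant $c$.

\medskip\noindent\emph{The two models.}
Take $C=\tau=1$ and $X\equiv0$. Let the $O_B$ be unit Poisson processes, independent of each other and of everything else. Draw a uniform offset $W$, and call the intervals $W+2^{-l}(i,i+1]$, $i\in\mathbb Z$, the cells of level $l$. An \emph{$(l,g)$ path} is constant on these cells, with independent values drawn from $g$. Under the first model, a background path is generated as follows.
\begin{itemize}
\item For $l=1,\dots,J$, with probability $c_12^{-lH}$ it is an $(l,g^0)$ path, where $c_1\sum_{l\ge1}2^{-lH}=c_0$.
\item With probability $\eta_1$ it is a $(J,g^+)$ path.
\item Otherwise it is constant, with the sub-probability density that makes the marginal density equal to $f$. This sub-density is at least $c_0g^0$.
\end{itemize}
The second model is the same with $g^-$ in place of $g^+$, so its marginal density is $f^*$.

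Independently of the background, each subject has one event, at a uniform time and with a uniformly chosen panel. The covariate value $\zeta$ at the event has density $q$, the $\beta$-tilt of $f$ in the first model and the $\beta^*$-tilt of $f^*$ in the second. We set $Z=\zeta$ on the left-open interval of length $d(\zeta)=n^{-2}e^{-(r+2)|\zeta|}$ ending at the event, taken modulo one. Elsewhere $Z$ follows the background. To keep the marginal density exactly $f$ or $f^*$, we subtract $d(z)q(z)$ from the sub-density of constant backgrounds and renormalize the background law. This is possible for large $n$, because $d(z)q(z)\lesssim n^{-2}g^0(z)$.

Models \eqref{rate} and \eqref{var2} now hold with coefficients $\beta$ and $\beta^*$. Condition (A2) follows from \eqref{dens}. The probability that $t$ and $t'$ receive different draws is at most a constant times
\[
|t-t'|+\sum_{l=1}^J2^{-lH}\min(1,2^l|t-t'|)\lesssim|t-t'|^H.
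\]
Given the type of background, different draws are independent and have bounded exponential moments of order $\kappa+1$. The term $|t-t'|$ bounds the contribution of the event interval for every value of $\zeta$. Thus (B3) holds as well, and both models lie in $\mathcal M_H$ if $L$ is large.

\medskip\noindent\emph{Distance between the models.}
At a cost of $O(n^{-2})$ in total variation per subject, we may suppose that the non-event visits read the original background. The event data are then independent of the non-event data, and they have the same law under both models.

Condition on $W$ and on the times and panels of the $V_0$ non-event visits. Let $\mathcal K$ be the event that some cell of level $J$ contains at least $k$ visits. Off $\mathcal K$, the tests seen in each such cell form a member of $\cB^{k-1}$, so the two conditional laws coincide.

Let $l^*\in\{1,\dots,J\}$ be the smallest level whose cells group the visits exactly as those of level $J$ do. Let $\mathbb G^0,\mathbb G^+,\mathbb G^-$ be the laws of the readings when the groups receive independent values from $g^0,g^+,g^-$. The two conditional laws differ by $\eta_1(\mathbb G^+-\mathbb G^-)$, and both are at least $c_12^{-l^*H}\mathbb G^0$. Marginalization does not increase $\int(g^\pm)^2/g^0$. The conditional squared Hellinger distance is therefore at most
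\[
\frac{\eta_1^2\,2^{l^*H}}{c_1}\int\Big(\frac{d\mathbb G^+}{d\mathbb G^0}-\frac{d\mathbb G^-}{d\mathbb G^0}\Big)^2d\mathbb G^0
\lesssim\eta^2\,2^{l^*H}c_2^{V_0}\,1_{\mathcal K}
\]
for a constant $c_2$.

The cells of level $J$ carry independent Poisson counts with means $O(h)$, so $\mathcal K$ has probability $O(h^{k-1})$. For $l\ge2$, the event $l^*=l$ requires two distinct occupied cells of level $J$ inside one cell of level $l-1$. Whether or not the cell with $k$ visits is one of these two, a union bound gives
\[
\Pr(\mathcal K,\ l^*=l)\lesssim h^{k-1}2^{-l}.
\]
Weighting by $c_2^{V_0}$ multiplies the Poisson means and the total mass by constants, so the same bound holds with this weight. The squared Hellinger distance for one subject is thus at most a constant times
\[
\eta^2h^{k-1}\sum_{l=1}^J2^{l(H-1)}\lesssim c^2/n.
\]
For small $c$ and large $n$, the laws of the two samples are within $1/2$ in total variation. Since $|\beta^*-\beta|=\eta$, every estimator has expected error at least $\eta/4\gtrsim r_n$ under one of them.

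For $H=1$, replace $c_1$ by $c_1/J$ and take $\eta=ch/J$. Condition (B3) still holds, and the squared Hellinger distance is $O(\eta^2J^2h^{k-1})=O(c^2/n)$. This gives the bound $r_n/\log n$. \qed

\begin{thebibliography}{99}

\bibitem{cao} Cao, H., Churpek, M. M., Zeng, D., and Fine, J. P. (2015), ``Analysis of the Proportional Hazards Model With Sparse Longitudinal Covariates,'' \emph{Journal of the American Statistical Association}, 110, 1187--1196.

\bibitem{chen} Chen, H. Y., and Little, R. J. A. (1999), ``Proportional Hazards Regression With Missing Covariates,'' \emph{Journal of the American Statistical Association}, 94, 896--908.

\bibitem{evans} Evans, K., Sun, B., Robins, J., and Tchetgen Tchetgen, E. J. (2021), ``Doubly Robust Regression Analysis for Data Fusion,'' \emph{Statistica Sinica}, 31, 1285--1307.

\bibitem{hain} Hainmueller, J. (2012), ``Entropy Balancing for Causal Effects,'' \emph{Political Analysis}, 20, 25--46.

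\bibitem{kundu} Kundu, P., Tang, R., and Chatterjee, N. (2019), ``Generalized Meta-Analysis for Multiple Regression Models Across Studies With Disparate Covariate Information,'' \emph{Biometrika}, 106, 567--585.

\bibitem{li} Li, S., Sun, Y., Huang, C.-Y., Follmann, D. A., and Krause, R. (2016), ``Recurrent Event Data Analysis With Intermittently Observed Time-Varying Covariates,'' \emph{Statistics in Medicine}, 35, 3049--3065.

\bibitem{lwyy} Lin, D. Y., Wei, L. J., Yang, I., and Ying, Z. (2000), ``Semiparametric Regression for the Mean and Rate Functions of Recurrent Events,'' \emph{Journal of the Royal Statistical Society, Series B}, 62, 711--730.

\bibitem{ly} Lin, D. Y., and Ying, Z. (1993), ``Cox Regression With Incomplete Covariate Measurements,'' \emph{Journal of the American Statistical Association}, 88, 1341--1349.

\bibitem{lyu} Lyu, T., Luo, X., Huang, C.-Y., and Sun, Y. (2021), ``Additive Rates Model for Recurrent Event Data With Intermittently Observed Time-Dependent Covariates,'' \emph{Statistical Methods in Medical Research}, 30, 2239--2255.

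\bibitem{qin} Qin, J. (1998), ``Inferences for Case-Control and Semiparametric Two-Sample Density Ratio Models,'' \emph{Biometrika}, 85, 619--630.

\bibitem{rrz} Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), ``Estimation of Regression Coefficients When Some Regressors Are Not Always Observed,'' \emph{Journal of the American Statistical Association}, 89, 846--866.

\bibitem{sun} Sun, Y., McCulloch, C. E., Marr, K. A., and Huang, C.-Y. (2021), ``Recurrent Events Analysis With Data Collected at Informative Clinical Visits in Electronic Health Records,'' \emph{Journal of the American Statistical Association}, 116, 594--604; arXiv:2004.12234.

\bibitem{tan} Tan, Z. (2019), ``On Doubly Robust Estimation for Logistic Partially Linear Models,'' \emph{Statistics and Probability Letters}, 155, 108577.

\bibitem{td} Tsiatis, A. A., and Davidian, M. (2004), ``Joint Modeling of Longitudinal and Time-to-Event Data: An Overview,'' \emph{Statistica Sinica}, 14, 809--834.

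\bibitem{tsy} Tsybakov, A. B. (2009), \emph{Introduction to Nonparametric Estimation}, New York: Springer.

\bibitem{yang} Yang, C.-H., Shi, X., and Mukherjee, B. (2026), ``Joint Modeling of Longitudinal EHR Data With Shared Random Effects for Informative Visiting and Observation Processes,'' arXiv:2602.15374.

\end{thebibliography}

\end{document}
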